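# Near-Optimal Sampling and Recovery of Spatio-Temporal Signals with Low Rank and Differential Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensor networks often record only part of a spatio-temporal signal. Mao, Qiu, Li and Gu proposed the low rank and differential smoothness method (LRDS) to infer the rest. They bounded its error through a stability constant and left the best placement of samples open. We consider $N\times M$ signals of rank at most $r$ whose temporal differences have bounded Laplacian energy on an arbitrary connected weighted graph, observed in white Gaussian noise. We give a deterministic polynomial-time sampling design and a reweighted convex variant of LRDS, both tuned to the model parameters and a target error $\varepsilon$. If any nonadaptive sampling scheme and any estimator reach worst-case mean squared error $\varepsilon$ from $n$ samples, then our method reaches $C\varepsilon$ from at most $Cn\log(2\min\{N,M\})$ samples. The constant $C$ is absolute, and no incoherence or entrywise bound is assumed. On some graphs, sampling all vertices at equal rates needs order $\sqrt N$ times more samples. We also sharpen the error bound for the original LRDS program and determine the sample cost of its stability constant.**

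***Index Terms*—spatio-temporal signal, graph signal, sampling design, differential smoothness, low rank, minimax risk**

## I. Introduction

### A. Motivation

The readings of $N$ sensors at $M$ instants form a matrix with two useful kinds of redundancy. A few patterns explain most of it, and neighboring sensors change in similar ways. Mao, Qiu, Li and Gu [1] combined these two priors in a convex program called LRDS.

Their main result [1, Proposition 2] shows that LRDS is stable when a certain operator is a contraction. That bound does not express any averaging of the noise: at sampling rate $p$ and noise variance $\sigma^2$, its mean square is at least $\sigma^2NM/p$, however smooth and low-rank the signal is. It also does not say where to sample, which is posed as an open problem in [1, Section IV-C]. We address both points with an error bound that no nonadaptive strategy can substantially improve.

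### B. Related Works

Differential smoothness was introduced by Qiu et al. [2]. Later methods use Sobolev penalties [3] or higher-order differences with nonconvex rank surrogates [4]. Their analyses mainly concern the convergence of the solvers.

The closest statistical work is that of Koltchinskii and Rangel [5], who obtained nearly matching bounds for symmetric low-rank kernels that are smooth on a graph. They assume uniform sampling and bounded responses. Further guarantees for matrix completion with graph information appear in [6], [7]. Tyagi [8] treats smooth graph signals under partial measurements, without a rank constraint.

For static graph signals, Chen et al. [9] showed that designed sampling can outperform uniform sampling and obtained optimal rates on two types of graphs. Puy et al. [10] studied leverage sampling of bandlimited signals. For noiseless recovery in reproducing kernel Hilbert spaces, sharp sampling bounds were developed in [11], [12] and made constructive in [13]. DeVore et al. [14] connected the noiseless and noisy rates for Besov classes. To our knowledge, no earlier work compares a design with all other designs for signals that are both low-rank and differentially smooth.

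### C. Contributions

We introduce Designed LRDS (DLRDS), which consists of a sampling design and a convex estimator. Our main result, Proposition 4, holds for every connected graph, rank, smoothness level and Gaussian noise level. Given these parameters and a target error, DLRDS matches every nonadaptive strategy within an absolute constant in worst-case error and a factor $O(\log(2\min\{N,M\}))$ in the number of samples.

Two arguments are new. A random matrix estimate bounds the noise by a convex function of the vertex sampling rates, with no logarithmic loss. A converse then shows that any successful strategy yields rates at which this function is small. It diffuses the strategy's own sampling rates over the graph, and so needs no assumption on the Laplacian eigenvectors.

Section II fixes the model, and Section III describes DLRDS. Section IV proves the error bound and its near-optimality. Section V returns to the original LRDS program and other related results, and Section VI concludes.

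## II. Preliminaries

### A. Spatio-Temporal Signal Recovery

Let $N,M\ge2$. Let $L$ be the combinatorial Laplacian of a connected undirected graph on $N$ vertices with nonnegative weights. Let $D\in\mathbb R^{M\times(M-1)}$ be the first-difference matrix. For $X\in\mathbb R^{N\times M}$, put

$$\mathcal KX=LXDD^{\mathsf T},\qquad \mathcal E(X)=\langle X,\mathcal KX\rangle=\operatorname{tr}(D^{\mathsf T}X^{\mathsf T}LXD).$$

For $1\le r\le\min\{N,M\}$ and $\delta>0$, the signal class is

$$\mathcal C(r,\delta)=\{X:\ \operatorname{rank}X\le r,\ \mathcal E(X)\le\delta\}.$$

A sampling set $\Omega$ has indicator matrix $J$, and we write $\mathcal JZ=J\circ Z$. The observation is

$$Y=J\circ(X+V),$$

where $V$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma\ge0$.

A *strategy* is a possibly random set $\Omega$ together with an arbitrary estimator $\widehat X(\Omega,Y)$. Strategies are nonadaptive: sample positions may depend on one another, but not on the signal or the noise. The *risk* of a strategy is

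$$\sup_{X\in\mathcal C(r,\delta)}\mathbb E\|\widehat X-X\|_F^2 .$$

The letter $C$ denotes absolute constants unless stated otherwise. Unsubscripted norms are Euclidean norms of vectors and operator norms of matrices or linear maps.

### B. Graph and Temporal Frequencies

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $u_i$. The eigenvalues of $DD^{\mathsf T}$ are $\nu_j=4\sin^2\frac{\pi(j-1)}{2M}$ for $1\le j\le M$. Its orthonormal cosine eigenvectors satisfy $\psi_j(t)^2\le2/M$. Elementary bounds on the sine give

$$\frac{4(j-1)^2}{M^2}\le\nu_j\le\frac{\pi^2(j-1)^2}{M^2},\qquad \frac{\nu_j}{\nu_k}\ge\frac4{\pi^2}\frac{j^2}{k^2}\quad(2\le k\le j).\tag{1}$$

The matrices $u_i\psi_j^{\mathsf T}$ form an orthonormal eigenbasis of $\mathcal K$, with eigenvalues $\lambda_i\nu_j$.

### C. Auxiliary Results

We use the following extension of the Batson–Spielman–Srivastava theorem [16].

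**Lemma 1** (Cohen, Nelson and Woodruff [15, Section 4]). *Given a real matrix $U$, $k\ge1$ and $\eta\in(0,1/2)$, a deterministic polynomial-time algorithm finds a nonnegative diagonal matrix $W$ with $O(k/\eta^2)$ nonzero entries such that*

$$\|U^{\mathsf T}(W-I)U\|\le\eta\big(\|U\|^2+\|U\|_F^2/k\big).$$

We also use four standard Gaussian facts.

- **(G1)** If the increments of one centered Gaussian process have variances at most those of another, its expected supremum is no larger (Sudakov–Fernique [18]).
- **(G2)** If $\Xi$ is standard Gaussian with $b$ columns, then $\mathbb E\|A\Xi\|\le\|A\|_F+\sqrt b\,\|A\|$ (Chevet–Gordon; see [19, Proposition 10.1]).
- **(G3)** An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$ [18].
- **(G4)** Among balls of a given radius, the one centered at the origin has the largest measure under a centered Gaussian law [20].

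## III. Recovery Method Based on Designed Sampling (DLRDS)

Subsection A defines the design and the estimator. Subsection B explains how to compute them.

### A. Problem Formulation

Fix a cutoff $\tau>0$. The temporal bandwidth of the $i$th graph frequency and the total bandwidth are

$$m_i=\#\{j:\lambda_i\nu_j\le\tau\},\qquad d(\tau)=\sum_{i=1}^Nm_i .$$

Thus $M=m_1\ge\dots\ge m_N\ge1$. For each *level* $s=0,\dots,\bar s$, where $\bar s=\lfloor\log_2M\rfloor$, define two orthogonal projectors:

- $P_s$ projects onto $\operatorname{span}\{u_i:2^s\le m_i<2^{s+1}\}$.
- $T_s$ projects onto $\operatorname{span}\{\psi_1,\dots,\psi_{b_s}\}$, where $b_s=\min\{M,2^{s+1}\}$.

The passband projector is

$$\Pi Z=\sum_sP_sZT_s,\qquad \Pi^\perp=I-\Pi .$$

It commutes with $\mathcal K$ and has rank at most $2d(\tau)$. All eigenvalues of $\mathcal K$ on the range of $\Pi^\perp$ exceed $\tau$, so

$$\|\Pi^\perp Z\|_F^2\le\mathcal E(Z)/\tau.\tag{2}$$

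Let $q\in(0,1]^N$ be a vector of nominal sampling rates. Write $Q=\operatorname{diag}(q)$ and $\mathcal QZ=QZ$. Let $\eta_{s,1}\ge\eta_{s,2}\ge\cdots$ be the eigenvalues of $P_sQ^{-1}P_s$. The *noise cost* of $q$ is $\Phi=\Phi_\tau(q)=\Phi_1+\Phi_2$, where

$$\Phi_1=\sum_s\min\{r,2^s\}\operatorname{tr}(P_sQ^{-1}),\qquad \Phi_2=\max_{\sum_sr_s\le r}\ \sum_s2^s\sum_{l\le r_s}\eta_{s,l}.\tag{3}$$

The $r_s$ are nonnegative integers, so $\Phi_2$ is the sum of the $r$ largest numbers $2^s\eta_{s,l}$. Both terms are convex in $q$, since each is a supremum of nonnegative linear combinations of the $1/q_i$.

For a target risk $\varepsilon>0$, set $C_0=3\cdot10^5$ and $\tau=\delta/(C_0\varepsilon)$, and solve

$$\min_{q\in[1/(2N),\,1]^N}\|q\|_1\quad\text{s.t.}\quad\sigma^2\Phi_\tau(q)\le C_0\varepsilon.\tag{4}$$

We have not tried to optimize constants.

The rates are next converted into nonnegative weights $w_{it}$, whose support is the sampling set $\Omega$. Let $\mathcal W$ denote entrywise multiplication by these weights. Call the weights *admissible* for $(\tau,q)$ if, for all $Z$,

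$$\|\Pi\mathcal W\Pi-\Pi\|\le\tfrac12,\qquad \|\Pi\mathcal W\Pi^\perp Z\|_F^2\le\frac{\mathcal E(Z)}{4\tau},\qquad \Pi\mathcal W^2\Pi\preceq\tfrac94\,\Pi\mathcal Q^{-1}\Pi.\tag{5}$$

Proposition 2 constructs such weights. With $\mu=45\sigma\sqrt{\Phi/r}$, the estimator is

$$\widehat X=\arg\min_Z\ \frac12\sum_{(i,t)\in\Omega}w_{it}\big((\Pi Z)_{it}-Y_{it}\big)^2+\frac12\|\Pi^\perp Z\|_F^2+\mu\|Z\|_* .\tag{6}$$

This program differs from LRDS in two ways. It weights the samples, and it imposes differential smoothness through a spectral projector of $\mathcal K$.

### B. Solver and Complexity Analysis

The smooth part of (6) has Hessian $\mathcal A=\Pi\mathcal W\Pi+\Pi^\perp$. By (5),

$$\tfrac12I\preceq\mathcal A\preceq\tfrac32I.\tag{7}$$

Hence the minimizer is unique. Let $\mathrm{SVT}_\mu$ denote soft thresholding of singular values. The proximal gradient iteration is

$$Z\leftarrow\mathrm{SVT}_\mu\big(\Pi Z+\Pi\mathcal W(Y-\Pi Z)\big).$$

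Since $\mathrm{SVT}_\mu$ is nonexpansive and $\|I-\mathcal A\|\le1/2$, each step at least halves the distance to $\widehat X$.

The design requires an eigendecomposition, the convex program (4), and one call to Lemma 1. These take polynomial time in the usual numerical sense. Solving (4) within constant factors changes only the constants below.

## IV. Performance Analysis

We first bound the error for admissible weights. We then construct admissible weights with small support. Finally, we compare the resulting design with every other strategy.

### A. Recovery Error Bound

**Proposition 1.** *Let $\tau>0$ and $q\in(0,1]^N$, and let the weights be admissible. For every $X\in\mathbb R^{N\times M}$ with best rank-$r$ approximation $X_r$,*

$$\mathbb E\|\widehat X-X\|_F^2\le C\left(\frac{\mathcal E(X)}\tau+\sigma^2\Phi_\tau(q)+\|X-X_r\|_F^2\right).\tag{8}$$

The noise is controlled by the next lemma. Let $f_a(Z)$ be the Frobenius distance from $Z$ to the ball $\{B:\|B\|\le a\}$. This function is convex and 1-Lipschitz.

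**Lemma 2.** *Let $G=\Pi(Q^{-1/2}\Xi)$, where $\Xi$ is a standard Gaussian $N\times M$ matrix. If $a=30\sqrt{\Phi/r}$, then $\mathbb Ef_a(G)^2\le12\Phi$.*

*Proof.* Put $\theta=\Phi/r$. Diagonalize $P_sQ^{-1}P_s$ on the range of $P_s$. Call an eigenvector *heavy* if $2^s\le r$ or $2^s\eta_{s,l}>\theta$. Fewer than $r$ eigenvectors satisfy the second condition, since otherwise $\Phi_2>\Phi$. Therefore

$$\sum_{\text{heavy}}2^s\eta_{s,l}\le\Phi_1+\Phi_2=\Phi.$$

Let $P_s'$ project onto the remaining eigenvectors of level $s$, and put

$$A_s=P_s'Q^{-1/2},\qquad G_2=\sum_sA_s\Xi T_s,\qquad G_1=G-G_2.$$

The $A_s$ have mutually orthogonal ranges, and

$$\mathbb E\|G_1\|_F^2\le2\Phi,\qquad\|A_s\|^2\le2^{-s}\theta,\qquad\sum_s\|A_s\|_F^2\le\Phi_1/r\le\theta.\tag{9}$$

We claim that $\mathbb E\|G_2\|\le15\sqrt\theta$. By rotation invariance we may use temporal frequency coordinates. Split the columns into blocks $b_{l-1}<j\le b_l$ for $0\le l\le\bar s$, with $b_{-1}=0$. Block $l$ has at most $2^{l+1}$ columns. For unit vectors $x,y$,

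$$x^{\mathsf T}G_2y=\sum_lz_l^{\mathsf T}\Xi_ly_l,\qquad z_l=\sum_{s\ge l}A_s^{\mathsf T}x.$$

We apply the comparison behind Chevet's inequality in each block. Given vectors $z,z',y,y'$, let $\rho=\|z\|\|y\|$ and $\rho'=\|z'\|\|y'\|$. Let $c_1$ be the cosine between $z$ and $z'$, and $c_2$ the cosine between $y$ and $y'$. Then

$$\big\|\|y\|z-\|y'\|z'\big\|^2+\big\|\|z\|y-\|z'\|y'\big\|^2-\|zy^{\mathsf T}-z'y'^{\mathsf T}\|_F^2=(\rho-\rho')^2+2\rho\rho'(1-c_1)(1-c_2)\ge0.$$

With independent standard Gaussian vectors $g_l,h_l$, (G1) therefore gives

$$\mathbb E\|G_2\|\le\mathbb E\sup_{x,y}\sum_l\|y_l\|\langle g_l,z_l\rangle+\mathbb E\sup_{x,y}\sum_l\|z_l\|\langle h_l,y_l\rangle.\tag{10}$$

The first sum equals $\sum_s\langle P_sx,A_s\sum_{l\le s}\|y_l\|g_l\rangle$, so it is at most $(\sum_s\|A_s[g_0,\dots,g_s]\|^2)^{1/2}$. By (G2), (G3) and (9),

$$\sum_s\mathbb E\|A_s[g_0,\dots,g_s]\|^2\le\sum_s\big(2\|A_s\|_F^2+(2s+3)\|A_s\|^2\big)\le12\theta.$$

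For the second sum, let $\zeta=\max_l2^{-l/2}\|h_l\|$. By (9) and Young's convolution inequality, that sum is at most

$$\zeta\sqrt\theta\sum_{l\le s}2^{-(s-l)/2}\|P_sx\|\|y_l\|\le4\zeta\sqrt\theta.$$

Moreover,

$$\mathbb E\zeta\le\sqrt2+\Big(\sum_l2^{-l}\operatorname{Var}\|h_l\|\Big)^{1/2}\le2\sqrt2.$$

Substitution in (10) proves the claim, since $\sqrt{12}+8\sqrt2<15$.

Let $F=f_a(G_2)$. Markov's inequality gives $\Pr(F>0)\le1/2$, so $(\mathbb EF)^2\le\frac12\mathbb EF^2$. By (9), $F$ is $\sqrt{2\theta}$-Lipschitz in $\Xi$. Hence $\mathbb EF^2\le2\operatorname{Var}F\le4\theta$. Finally, $f_a(G)\le\|G_1\|_F+F$ gives $\mathbb Ef_a(G)^2\le4\Phi+8\theta\le12\Phi$. □

*Proof of Proposition 1.* We bound the error by a distance to a scaled subdifferential, as in proximal denoising [17]. The smooth part of (6) has gradient $\mathcal A(Z-X)-E$, where

$$E=\Pi\mathcal WV+\Pi\mathcal W\Pi^\perp X-\Pi^\perp X.$$

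Thus $E-\mathcal A(\widehat X-X)\in\mu\,\partial\|\widehat X\|_*$. Put $\Delta=\widehat X-X_r$. For any $S\in\mu\,\partial\|X_r\|_*$, monotonicity of the subdifferential gives

$$\langle\mathcal A\Delta,\Delta\rangle\le\langle E-S+\mathcal A(X-X_r),\Delta\rangle.$$

By (7),

$$\|\widehat X-X\|_F\le2\|E-S\|_F+4\|X-X_r\|_F.\tag{11}$$

Let $B$ be the point of $\{\|B\|\le\mu\}$ nearest to $\Pi\mathcal WV$. Let $U_0,V_0$ be the singular vector matrices in a compact SVD of $X_r$, and choose

$$S=\mu U_0V_0^{\mathsf T}+(I-U_0U_0^{\mathsf T})B(I-V_0V_0^{\mathsf T}).$$

Then $S\in\mu\,\partial\|X_r\|_*$ and $\|B-S\|_F\le(1+\sqrt2)\mu\sqrt r$. Combining (2), (5) and (11),

$$\|\widehat X-X\|_F\le3\sqrt{\mathcal E(X)/\tau}+2f_\mu(\Pi\mathcal WV)+5\mu\sqrt r+4\|X-X_r\|_F.\tag{12}$$

By (5), the covariance of $\Pi\mathcal WV$ is dominated by that of $\frac32\sigma G$. The latter matrix therefore has the law of the former plus an independent centered Gaussian matrix. Jensen's inequality and Lemma 2 give

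$$\mathbb Ef_\mu(\Pi\mathcal WV)^2\le\mathbb Ef_\mu(\tfrac32\sigma G)^2\le27\sigma^2\Phi.$$

Squaring (12) and taking expectations proves (8). □

**Remark 1.** For equal rates $q=p\mathbf 1$, we have $d_r(\tau)/(2p)\le\Phi\le d_r(\tau)/p$, where

$$d_r(\tau)=\sum_{i=1}^N\min\{r,m_i\}+\sum_{i=1}^rm_i\le\min\{r(N+M),\,2d(\tau)\}.\tag{13}$$

The two priors together can give a much smaller count than either alone. On a bounded-degree expander with $M=N^2$, $r\asymp\sqrt N$ and $\tau=1/N$, both terms in the minimum have order $N^{5/2}$, whereas $d_r(\tau)\asymp N^2$.

### B. Successful Recovery Condition

**Proposition 2.** *For every $\tau>0$ and $q\in(0,1]^N$, admissible weights can be found deterministically in polynomial time with*

$$|\Omega|\le C\big(M\|q\|_1+d(\tau)\big).$$

*They also satisfy, for all $i,t$ and $Z$,*

$$w_{it}\le\frac3{2q_i},\qquad\|Z\|_F^2\le2\langle Z,\mathcal WZ\rangle+\mathcal E(Z)/\tau.\tag{14}$$

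*Proof.* Following [11]–[13], we discretize the passband together with a damped copy of its complement. Let $\mathcal H$ equal the identity on the range of $\Pi$ and $\tau\mathcal K^{-1}$ on its orthogonal complement. Then $0\prec\mathcal H\preceq I$.

If $m_i<M$, then $\tau<\lambda_i\nu_{m_i+1}$. By (1),

$$\sum_{j>m_i}\frac\tau{\lambda_i\nu_j}\le\frac{\pi^2}4(m_i+1)^2\sum_{j>m_i}j^{-2}\le\pi^2m_i.$$

Hence $\operatorname{tr}\mathcal H\le(2+\pi^2)d(\tau)\le12d(\tau)$.

Let $\Gamma=\Pi\mathcal Q^{-1}\Pi$, and take $\Gamma^{-1/2}$ on the range of $\Pi$, extended by zero. Regarding operators as $NM\times NM$ matrices, form

$$U=\big[\ \mathcal H^{1/2}\quad\mathcal Q^{-1/2}\Gamma^{-1/2}\quad\mathcal Q^{1/2}\ \big].$$

Each block has norm at most one, so $\|U\|^2\le3$. Also $\|U\|_F^2\le k:=14d(\tau)+M\|q\|_1$. Lemma 1 with $\eta=1/8$ gives weights with $O(k)$ nonzero entries and $\|U^{\mathsf T}(\mathcal W-I)U\|\le1/2$. The three diagonal blocks yield

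$$\|\mathcal H^{1/2}(\mathcal W-I)\mathcal H^{1/2}\|\le\tfrac12,\qquad\Pi\mathcal W\mathcal Q^{-1}\Pi\preceq\tfrac32\Gamma,\qquad q_i|w_{it}-1|\le\tfrac12.\tag{15}$$

The third inequality gives $w_{it}\le3/(2q_i)$. Thus $\mathcal W^2\preceq\frac32\mathcal W\mathcal Q^{-1}$, and the second inequality gives the last condition in (5).

Next, $\Pi\mathcal H^{1/2}=\Pi$ and $\|\mathcal H^{-1/2}\Pi^\perp Z\|_F^2\le\mathcal E(Z)/\tau$. The first inequality in (15) therefore gives the other two conditions in (5). It also gives

$$|\langle Z,(\mathcal W-I)Z\rangle|\le\tfrac12\langle Z,\mathcal H^{-1}Z\rangle\le\tfrac12\big(\|Z\|_F^2+\mathcal E(Z)/\tau\big),$$

which completes (14). □

### C. Sampling Strategy

We now show that both terms in the sample count of Proposition 2 are necessary up to a logarithm.

**Proposition 3.** *Suppose that a strategy with $\mathbb E|\Omega|=n$ has risk at most $\varepsilon$ on $\mathcal C(r,\delta)$, where $0<\varepsilon<\infty$. Put $\tau=\delta/(C_0\varepsilon)$.*

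1. *We have $km_k\le2n$ for every $k$, and $d(\tau)\le4n\log_2(2\min\{N,M\})$.*
2. *Program (4) has a feasible point with $M\|q\|_1\le(2\log_2r+4)n$. If all vertices have the same expected number of samples, then $q=\frac n{NM}\mathbf 1$ is feasible.*

The proof uses the usual reduction to a Bayes risk, in the following form.

**Lemma 3.** *Let $X$ be a centered Gaussian matrix, independent of $(\Omega,V)$, with rank at most $r$ almost surely and $\mathbb E\mathcal E(X)\le\delta/4$. Let $v(\Omega)$ be the trace of its conditional covariance given $(\Omega,Y)$. Then the risk of the strategy is at least $\mathbb Ev(\Omega)/48$.*

*Proof.* The conditional law is Gaussian, with covariance depending only on $\Omega$. If a centered Gaussian vector $g$ has covariance eigenvalues $a_l$ with sum $v>0$, then

$$\Pr(\|g\|^2\le v/16)\le e^{1/2}\,\mathbb Ee^{-8\|g\|^2/v}=e^{1/2}\prod_l(1+16a_l/v)^{-1/2}\le\sqrt{e/17}<0.4.$$

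By (G4), given $\Omega$, we have $\|\widehat X-X\|_F^2\ge v(\Omega)/16$ with probability at least $0.6$. By Markov's inequality, $X\notin\mathcal C(r,\delta)$ with conditional probability at most $1/4$. So, with conditional probability at least $1/3$, the signal lies in the class and the squared error is at least $v(\Omega)/16$. Averaging over $\Omega$ proves the lemma. □

*Proof of Proposition 3.*

**Step 1: the bandwidths.** Suppose $km_k>2n$. Choose $m_k$ disjoint time intervals of length $g=\lfloor M/m_k\rfloor$. One of them contains fewer than $k/2$ samples in expectation.

We choose a unit vector $y\in\mathbb R^M$ supported on that interval with $\lambda_k\|D^{\mathsf T}y\|^2\le\pi^2\tau$. If $m_k=1$, take $y$ constant. Otherwise take entries proportional to $\sin\frac{\pi l}{g+1}$ for $1\le l\le g$. In that case (1) gives

$$\|D^{\mathsf T}y\|^2\le\frac{\pi^2}{(g+1)^2}\le\frac{\pi^2m_k^2}{M^2}\le\pi^2\nu_{m_k},$$

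and $\lambda_k\nu_{m_k}\le\tau$.

Let $X=c\sum_{i\le k}\xi_iu_iy^{\mathsf T}$, with standard Gaussian $\xi$ and $kc^2=\delta/(4\pi^2\tau)$. This matrix has rank one and $\mathbb E\mathcal E(X)\le\delta/4$. If the interval contains $h$ samples, the data involve at most $h$ linear functionals of $\xi$, so $v(\Omega)\ge c^2(k-h)$. Lemma 3 gives a risk of at least

$$\frac{kc^2}{96}=\frac{C_0\varepsilon}{384\pi^2}>\varepsilon,$$

a contradiction.

Thus $km_k\le2n$ for all $k$, and summing gives $d(\tau)\le2n(1+\ln N)$. We also have $2^s\#\{i:m_i\ge2^s\}\le2n$ for each level, so $d(\tau)\le4n(\bar s+1)$. This proves part 1. Taking $k=1$ also shows that $n\ge M/2$.

**Step 2: diffusing the sampling rates.** Let

$$p_i=\frac1M\sum_t\Pr\big((i,t)\in\Omega\big),\qquad\bar p=\frac n{NM}\ge\frac1{2N},\qquad B_s=\Big(I+\frac{\nu_{2^s}}\tau L\Big)^{-1}.$$

Since $L$ is a graph Laplacian, $B_s$ is symmetric and entrywise nonnegative, and its rows sum to one. Let $\mathcal S$ be the set of levels with $2^s<2r$ or $2^s>M/r$. It has at most $2\log_2r+3$ elements. Define

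$$q_i=\max\Big\{\bar p,\ \max_{s\in\mathcal S}(B_sp)_i\Big\}.$$

Then $q\in[1/(2N),1]^N$ and $M\|q\|_1\le(|\mathcal S|+1)n$. If $p$ is constant, then $q=p$. It remains to prove $\sigma^2\Phi_\tau(q)\le C_0\varepsilon$, for which we may assume $\sigma>0$.

Jensen's inequality in each row of $B_s$ gives, for $s\in\mathcal S$ and every vector $x$,

$$\sum_ip_i(B_sx)_i^2\le\sum_i(B_sp)_ix_i^2\le x^{\mathsf T}Qx.\tag{16}$$

We also need two spectral estimates, valid for every matrix $Z$ with $N$ rows:

$$\|B_sZ\|_F^2\ge\frac14\sum_{s'\ge s}\|P_{s'}Z\|_F^2,\tag{17}$$

$$\nu_{2^s}\|L^{1/2}B_sZ\|_F^2\le\pi^2\tau\sum_{s'}\min\{1,4^{s'-s}\}\|P_{s'}Z\|_F^2.\tag{18}$$

To check them, let $u_i$ have level $s'$ and put $x=\lambda_i\nu_{2^s}/\tau$. The multipliers on the left sides are $(1+x)^{-2}$ and $\tau x(1+x)^{-2}$. If $s'\ge s$, then $x\le1$. If $s'<s$, then $\lambda_i\nu_{2^{s'+1}}>\tau$, and (1) gives $x>4^{s-s'}/\pi^2$. Both estimates follow.

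**Step 3: signals that are hard to observe.** Consider a Gaussian matrix $X=\sum_a\xi_aX_a$ with standard Gaussian $\xi$ and mutually orthogonal terms $X_a=x_a\psi_{j(a)}^{\mathsf T}$. Write $\Theta=\mathbb E\|X\|_F^2$. Suppose that

$$\operatorname{rank}X\le r\ \text{a.s.},\qquad\sum_ip_ix_a(i)^2\le\sigma^2\ \text{ for all }a,\qquad\mathbb E\mathcal E(X)\le480\,\tau\Theta.\tag{19}$$

We claim that

$$\Theta\le144\varepsilon.\tag{20}$$

The conditional covariance of $\xi$ is $(I+F)^{-1}$, where $F_{ab}=\langle X_a,\mathcal JX_b\rangle/\sigma^2$. Since $\psi_j(t)^2\le2/M$, we have $\mathbb EF_{aa}\le2$. Orthogonality and Jensen's inequality give

$$\mathbb Ev(\Omega)\ge\sum_a\|X_a\|_F^2\,\mathbb E\frac1{1+F_{aa}}\ge\frac\Theta3.$$

Shrinking $X$ preserves (19). Shrink it so that its mean squared norm is $\Theta'=\min\{\Theta,\delta/(1920\tau)\}$. Lemma 3 then applies and gives $\Theta'\le144\varepsilon$. Since $\delta/(1920\tau)=C_0\varepsilon/1920>144\varepsilon$, (20) follows.

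As a first application, take $X=\sigma(N\bar p)^{-1/2}\mathbf 1\sum_{j\le M}\xi_j\psi_j^{\mathsf T}$. It has rank one and $\mathcal E(X)=0$, so

$$\sigma^2M/\bar p\le144\varepsilon.\tag{21}$$

The other two applications use matrices of the form

$$X=\sigma\sum_{j\le2^{\bar s}}B_{s(j)}Q^{-1/2}O_j\,\xi_j\psi_j^{\mathsf T},\qquad s(j)=\lceil\log_2j\rceil.\tag{22}$$

Here $O_j$ has orthonormal columns, the $\xi_j$ are independent standard Gaussian vectors, and only indices with $s(j)\in\mathcal S$ will be used. Rotating the columns of $O_j$ makes those of $B_{s(j)}Q^{-1/2}O_j$ orthogonal without changing the law of $X$. The second condition in (19) then follows from (16). Note that $\nu_j\le\nu_{2^{s(j)}}$, and that between $2^{s-1}$ and $2^s$ indices have $s(j)=s$.

**Step 4: the term $\Phi_1$.** In (22), take $O_j=I$ for $j\le\min\{r,2^{\bar s}\}$ and omit the other indices. The rank is at most $r$, and every level used has $2^{s(j)}<2r$. Exactly $\min\{r,2^{s'}\}$ of these indices satisfy $s(j)\le s'$. Hence (17) gives $\Theta\ge\sigma^2\Phi_1/4$.

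The identity

$$2^s\min\{1,4^{s'-s}\}=2^{s'}2^{-|s-s'|}\tag{23}$$

implies $\sum_j\min\{1,4^{s'-s(j)}\}\le3\min\{r,2^{s'}\}$. By (18),

$$\mathbb E\mathcal E(X)\le3\pi^2\tau\sigma^2\Phi_1\le12\pi^2\tau\Theta.$$

Thus (19) holds, and (20) gives $\sigma^2\Phi_1\le576\varepsilon$.

**Step 5: the term $\Phi_2$.** If $\Phi_2\le2M/\bar p$, then (21) gives $\sigma^2\Phi_2\le288\varepsilon$.

Otherwise, let $(r_s)$ attain the maximum in (3). Since $\eta_{s,l}\le1/\bar p$, the levels with $2^s\le M/r$ contribute at most $M/\bar p$. Set $r_s=0$ at those levels. The remaining levels belong to $\mathcal S$ and contribute at least $\Phi_2/2$.

Let $O^{(s)}$ consist of the $r_s$ leading right singular vectors of $P_sQ^{-1/2}$, and take $O_j=O^{(s(j))}$ in (22). The rank is at most $\sum_sr_s\le r$. By (17), $\Theta\ge\sigma^2\Phi_2/16$. By (18) and (23),

$$\mathbb E\mathcal E(X)\le\pi^2\tau\sigma^2\sum_{s,s'}2^{-|s-s'|}\,2^{s'}\|P_{s'}Q^{-1/2}O^{(s)}\|_F^2.$$

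The last squared norm is at most $\sum_{l\le r_s}\eta_{s',l}$. For a fixed offset $s'-s$, the shifted numbers $r_s$ are again a feasible allocation in (3). Summing over offsets gives

$$\mathbb E\mathcal E(X)\le3\pi^2\tau\sigma^2\Phi_2\le48\pi^2\tau\Theta\le480\,\tau\Theta.$$

By (20), $\sigma^2\Phi_2\le2304\varepsilon$. Together with Step 4, this gives $\sigma^2\Phi\le2880\varepsilon\le C_0\varepsilon$. □

We can now state the main result.

**Proposition 4.** *Let the graph be connected, and let $1\le r\le\min\{N,M\}$, $\delta>0$, $\sigma\ge0$ and $\varepsilon>0$. Suppose that some nonadaptive strategy with $\mathbb E|\Omega|\le n$ has risk at most $\varepsilon$ on $\mathcal C(r,\delta)$. Then DLRDS, run with these parameters, produces a deterministic sampling set $\Omega^\star$ and an estimator satisfying*

$$|\Omega^\star|\le Cn\log(2\min\{N,M\}),\qquad\sup_{X\in\mathcal C(r,\delta)}\mathbb E\|\widehat X-X\|_F^2\le C\varepsilon,$$

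*where $C$ is an absolute constant.*

*Proof.* By Proposition 3, program (4) is feasible, and its solution satisfies

$$M\|q\|_1+d(\tau)\le Cn\log(2\min\{N,M\}).$$

Proposition 2 gives the sample count. Proposition 1 gives the risk, since $\delta/\tau=C_0\varepsilon$ and $\sigma^2\Phi\le C_0\varepsilon$. □

On sufficiently symmetric graphs the logarithm disappears. Let $\mathcal R(n)$ be the infimum of the risk over strategies with $\mathbb E|\Omega|\le n$.

**Proposition 5.** *Suppose that the weighted graph is vertex-transitive, with $\lambda_N\le\Lambda$ and $\sum_{i\ge2}\lambda_i^{-1/2}\le\Lambda N$. For $C(N+M)\le n<NM/2$ and $p=n/(NM)$,*

$$\mathcal R(n)\asymp\frac\delta{p^2}+\inf_{\tau>0}\left\{\frac\delta\tau+\frac{\sigma^2d_r(\tau)}p\right\},$$

*with constants depending only on $\Lambda$.*

*Proof.* Take a strategy with risk at most $\varepsilon$ and compose it with a uniformly random graph automorphism. The class is invariant, so the risk does not increase, and all vertices now have equal expected sample counts. With $\tau=\delta/(C_0\varepsilon)$, Proposition 3 and Remark 1 give

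$$\delta/\tau+\sigma^2d_r(\tau)/p\le3C_0\varepsilon.$$

Proposition 3 also gives $m_N\le2pM<M$. Hence $\tau<\lambda_N\nu_{m_N+1}\le4\pi^2\Lambda p^2$, so $\varepsilon\ge\delta/(4\pi^2C_0\Lambda p^2)$. This proves the lower bound.

For the upper bound, (1) gives $m_i\le1+\frac M2\sqrt{\tau/\lambda_i}$ for $i\ge2$. Thus

$$d(\tau)\le N+M+\tfrac12\Lambda NM\sqrt\tau.$$

Given any $\tau_0>0$, take $\tau=\min\{\tau_0,cp^2\}$ and $q=cp\mathbf 1$, with $c=c(\Lambda)$ small enough that Proposition 2 uses at most $n$ samples. Apply Proposition 1 and use $d_r(\tau)\le d_r(\tau_0)$. □

The hypotheses hold with bounded $\Lambda$ for discrete tori $\mathbb Z_\ell^k$ of any fixed dimension $k\ge2$, and for bounded-degree vertex-transitive expanders.

**Remark 2.** Equal rates can be polynomially wasteful. Let $N=k^2$, $M\ge N$, $r=k+1$ and $\sigma>0$. Take a clique on $N-k$ vertices and attach $k$ outlying vertices to it.

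Make the clique weights sufficiently large and the attaching weights sufficiently small. For all $\tau$ within a fixed constant factor of $\delta/(\sigma^2Mk)$, we then have $m_i=M$ for $i\le k+1$ and $m_i=1$ otherwise. As the attaching weights tend to zero, $P_{\bar s}$ tends to the projector onto the span of the clique indicator and the $k$ outlying coordinate vectors.

Take $q_i=1$ on the outlying vertices and $q_i=1/k$ on the clique. Then $M\|q\|_1$, $d(\tau)$ and $\Phi$ are all $O(Mk)$. Propositions 1 and 2 give risk $O(\sigma^2Mk)$ from $O(M\sqrt N)$ samples. Since $d_r(\tau)\ge Mk$, Proposition 3 shows that any equal-rate strategy with this risk needs a constant fraction of all $NM$ entries. This includes the uniform scheme of [1].

## V. Comparison with Related Works

### A. Low Rank and Differential Smoothness (LRDS)

For $\alpha>0$ and $\mu\ge0$, the original estimator is

$$X^*\in\arg\min_Z\ \tfrac12\|J\circ Z-Y\|_F^2+\tfrac\alpha2\mathcal E(Z)+\mu\|Z\|_*.$$

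Assuming $\|I-\frac14(\mathcal J+\alpha\mathcal K)\|\le\gamma<1$, [1, Proposition 2] states that

$$\|X^*-X\|_F\le\frac{\|J\circ V\|_F+\mu\sqrt{\operatorname{rank}X}+\alpha\|\mathcal KX\|_F}{4(1-\gamma)}.\tag{24}$$

Let $\beta$ be the smallest eigenvalue of $\mathcal J+\alpha\mathcal K$. The assumption gives $4(1-\gamma)\le\beta$, and testing on a constant matrix gives $\beta\le|\Omega|/(NM)$. At sampling rate $p$, the right side of (24) therefore has mean square at least $\sigma^2NM/p$. With equal nominal rates, the noise term in (8) replaces $NM$ by the count $d_r(\tau)$ in (13).

Our design also yields a sharper statement for the unmodified program, under arbitrary noise.

**Proposition 6.** *If $\beta>0$, then for all $X$ and $V$,*

$$\|X^*-X\|_F\le\frac{\|J\circ V\|_F}{\sqrt\beta}+\frac{\mu\sqrt{\operatorname{rank}X}}\beta+\min\left\{\frac{\alpha\|\mathcal KX\|_F}\beta,\sqrt{\frac{\alpha\mathcal E(X)}\beta}\right\}.\tag{25}$$

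*For $0<b\le1/3$, Proposition 2 gives a set with $\beta\ge b$ and $|\Omega|\le C(bNM+d(b/\alpha))$. Conversely, $\beta>b$ requires $|\Omega|\ge\max\{bNM,d(b/\alpha)\}$.*

*Proof.* Put $\Delta=X^*-X$ and $a^2=\|J\circ\Delta\|_F^2+\alpha\mathcal E(\Delta)\ge\beta\|\Delta\|_F^2$. Let $U_0,V_0$ come from a compact SVD of $X$. Monotonicity of the subdifferential gives

$$a^2\le\langle J\circ V-\mu U_0V_0^{\mathsf T}-\alpha\mathcal KX,\Delta\rangle.$$

By Cauchy–Schwarz, the three terms are at most

$$a\|J\circ V\|_F,\qquad a\mu\sqrt{\operatorname{rank}X/\beta},\qquad a\min\big\{\alpha\|\mathcal KX\|_F/\sqrt\beta,\sqrt{\alpha\mathcal E(X)}\big\}.$$

This proves (25).

With $q=3b\mathbf 1$ and $\tau=b/\alpha$, (14) gives $b\|Z\|_F^2\le\|J\circ Z\|_F^2+\alpha\mathcal E(Z)$, so $\beta\ge b$. For the converse, we already know that $\beta\le|\Omega|/(NM)$. If $|\Omega|<d(b/\alpha)$, some nonzero combination of eigenvectors of $\mathcal K$ with eigenvalues at most $b/\alpha$ vanishes on $\Omega$. This forces $\beta\le b$. □

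Since $4(1-\gamma)\le\beta\le1$, (25) implies (24).

**Remark 3.** We do not use the sampling criterion of [1, Proposition 3], because it does not ensure $\beta>0$. Take $N=M=4$ and $\Omega=\{1,2\}^2\cup\{3,4\}^2$. The diagonal samples cover every instant and the other samples cover every vertex, as that criterion requires. Yet for $x=(1,1,0,0)^{\mathsf T}$, the nonzero matrix $x\mathbf 1^{\mathsf T}-\mathbf 1x^{\mathsf T}$ vanishes on $\Omega$ and lies in the kernel of $\mathcal K$.

### B. Low-Rank Smooth Kernels

Balancing a spectral truncation error against a rank-limited parameter count is an idea from [5], where smoothness is measured by a single Laplacian. The convex estimator there needs a coherence condition on the target, and the lower bounds involve the Laplacian eigenvectors. Proposition 4 has neither dependence, allows unbounded signals, and compares with all nonadaptive designs. It also covers $\sigma=0$, where the error from unobserved entries remains.

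### C. Designed Sampling Without a Rank Constraint

If $r=\min\{N,M\}$, then $\Phi$ is within a factor two of $\sum_i\ell_i/q_i$, where $\ell_i=\sum_s2^s(P_s)_{ii}$. Minimizing this sum for a given budget gives rates proportional to $\sqrt{\ell_i}$, clipped to the allowed range. This is a time-varying form of the square-root leverage rule of [9].

For $\sigma=0$, our upper bound is of the kind already known from [11]–[13]. The additions here are the rank-dependent noise cost (3), its attainment by a deterministic set, and the converse for every graph and rank.

## VI. Conclusions

For low-rank, differentially smooth signals in white Gaussian noise, DLRDS is near-optimal on every connected graph. It matches every nonadaptive strategy within a constant in worst-case error and one logarithm in sample size. In this minimax sense, it answers the sampling question of [1] up to that logarithm, which Proposition 5 removes for a class of symmetric graphs. The guarantee concerns the modified estimator (6) with known model parameters. We have not determined whether the logarithm can be removed on all graphs, or how much is gained by choosing samples according to observed values.
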